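# Limits of Signal-Adapted Sampling for Compressive Sensing with Orthonormal Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Zhang and Liang proposed sampling orthonormal measurements according to their π-coherence, which depends on the support of the signal. For an $s$-sparse signal with random signs in dimension $n$, this approach makes noiseless $\ell_1$ minimization succeed with about $\sqrt{sn}$ measurements in any pair of bases. Their necessary condition is only of order $s$. We ask whether a better scheme could close this gap on the instances where few measurements are enough, and prove two negative answers. First, every scheme that uses only the support columns and the entry magnitudes of the change-of-basis matrix needs order $\sqrt{sn}$ measurements on instances where $O(s\log(n/s))$ suffice, provided $n/s$ exceeds a constant. Second, for $s=\lceil n^\sigma\rceil$ with fixed rational $0<\sigma<1$ and any $\epsilon>0$, it is NP-hard to tell whether $(1+\epsilon)s$ measurements recover every signal with the given support or $n^{-\epsilon}\sqrt{sn}$ measurements recover none. Thus, unless NP = RP, π-coherence sampling has the best worst-case approximation ratio of any polynomial-time scheme, up to a factor $n^\epsilon$.

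**Index Terms**

Compressive sensing, coherence, sampling design, hardness of approximation.

## I. INTRODUCTION

In many applications of compressive sensing (CS), the device fixes a basis of measurements and the user only decides which of them to take. Much work has gone into making this decision well.

Let $\Psi,\Phi$ be real orthogonal $n\times n$ matrices whose rows form the sparsity basis and the measurement basis. Put $U=\Phi\Psi^T$. A signal with coefficient vector $\theta_0$ is measured on a set $\Omega$ of rows and reconstructed by

$$(\mathbf P)\qquad \min_\theta\|\theta\|_1\quad\text{s.t.}\quad U_\Omega\theta=U_\Omega\theta_0 .$$

Let $S$ be the support of $\theta_0$ and $s=|S|$. Existing rules for choosing $\Omega$ use increasing amounts of information.

(a) **One number.** Uniform sampling is analyzed through the largest entry of $U$ [2].

(b) **One number per row.** Variable density sampling uses the largest entry in each row [3].

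(c) **The support.** The schemes in [1], [4], [5] also use the columns $U_S$.

Zhou, Zhang and Liang [1] look for a notion of coherence that governs the sample complexity for all basis pairs. Their π-coherences sum to at most $\sqrt{sn}$, their necessary condition is of order $s$, and they leave this gap open. We study how closely any rule can follow the best choice of $\Omega$ for the instance at hand.

### A. Main Contributions

We construct orthogonal matrices that have the same support columns and exactly the same entry magnitudes, but need different measurements (Theorem 2). Each admits a sampling set of size $O(s\log(n/s))$. A rule that cannot tell them apart needs order $\sqrt{sn}$ measurements. This lower bound is unconditional and covers (a)–(c).

We then let the scheme read all of $U$, and even the signal. Approximating the best sample size within $n^{-\epsilon}\sqrt{n/s}$ is NP-hard for $s=\lceil n^\sigma\rceil$ and each fixed rational $0\le\sigma<1$ (Theorem 3). Sampling by π-coherence achieves the ratio $O(\sqrt{n/s}\log^2 n)$, so the exponent is sharp.

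### B. Related Work

Support-dependent guarantees appear in [1], [4], [5], and [6] treats a distribution of supports. For isolated measurements, all these densities are computed from $U_S$ and the entry magnitudes. The sharpness examples in [2], [7] concern prescribed random sampling models. We know of no earlier lower bound that compares all schemes with the best row set of the same matrix.

Certifying recovery conditions for a given matrix is hard [8], [9]. In our problem a proposed $\Omega$ is easy to test on a given signal, and the difficulty is to find it.

Finding sparse solutions of real linear systems is NP-hard [10]. Almost-polynomial approximation factors are hard under quasi-polynomial reductions [11]–[13], and [14] gives a condition-number barrier under a small-set expansion hypothesis. To reach the exponent $1/2$ for orthogonal matrices, we must control the gap, size and conditioning at once, which these results do not do. We therefore prove the statement we need (Proposition 1).

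That proof uses several known ideas. Signed tables with consistent marginals come from [11], [15], axis-parallel lines from [16], and composition from [17]. Lemma 3 is the expansion argument of Kalev and Ta-Shma [19], and its use to preserve $\ell_1$ norms follows [20].

### C. Organization and Notations

Section II gives the model, Section III the results, and Section IV concludes. The proofs are in the appendices.

$H$ denotes a normalized Sylvester–Hadamard matrix of the appropriate order, whose first row is constant and positive. The letter $C$ denotes absolute constants. For a map $G$ and a function $x$ on its domain, $G_*x$ is obtained by summing $x$ over each fiber of $G$.

## II. SIGNAL MODEL AND OPTIMAL SAMPLE SIZE

We say that $\Omega$ *recovers* $\theta_0$ if $\theta_0$ is the unique minimizer of (P). As in [1], the decoder does not use $S$. For real data, minimizing over complex vectors gives the same notion, as one sees by taking real parts. Our lower bounds therefore apply to the complex model too.

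**Lemma 1** ([21, Theorem 4.30]). *The set $\Omega$ recovers $\theta_0$ if and only if $U_{\Omega,S}$ is injective and some $v$ supported in $\Omega$ satisfies*

$$(U^Tv)_S=\operatorname{sgn}(\theta_0)_S,\qquad \|(U^Tv)_{S^c}\|_\infty<1 .$$

We call such a $v$ a *certificate*. Recovery thus depends only on the signs of $\theta_0$, and can be tested by linear programming.

Let $a_j$ be the $j$-th row of $U_S$. The π-coherence of [1] is

$$\pi_j=\max\Big\{\|a_j\|_2^2,\ \|a_j\|_2\max_{i\notin S}|U_{ji}|\Big\}.$$

Since $\pi_j\le\|a_j\|_2$ and $\sum_j\|a_j\|_2^2=s$, we have $\sum_j\pi_j\le\sqrt{sn}$.

**Definition 1.** *The optimal sample size $m^*(U,S)$ is the least size of a set $\Omega$ that recovers at least half of the sign patterns on $S$.*

By Lemma 1, $m^*(U,S)\ge s$.

## III. MAIN RESULTS

### A. The Guarantee of π-Coherence Sampling

Our benchmark is a routine variant of [1, Theorem 1]. It has $\log n$ in place of $\log s$ and needs no lower cutoff on the probabilities.

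**Theorem 1.** *Let the signs on $S$ be independent and uniform. Sample each row $j$ independently with probability $p_j=\min\{1,C\pi_j\log^2(2n)\}$. Then $\Omega$ recovers $\theta_0$ with probability at least $1-1/n$, and $\mathbb E|\Omega|\le C\sqrt{sn}\log^2(2n)$.*

*Proof.* See Appendix A. □

Hence this scheme exceeds $m^*$ by a factor of at most $O(\sqrt{n/s}\log^2n)$.

### B. Lower Bound for Coherence-Based Schemes

**Theorem 2.** *For $n\ge Cs$ there are a set $S$ of size $s$ and a random orthogonal $n\times n$ matrix $U$ with the following properties.*

1. *The submatrix $U_S$ and all magnitudes $|U_{ji}|$ are deterministic.*
2. *Every realization has a set of at most $Cs\log(n/s)$ rows that recovers every signal with support $S$.*
3. *For each fixed $\Omega$ with $|\Omega|\le\sqrt{sn}/50$, the probability that $\Omega$ recovers some signal with support $S$ is at most $(s/n)^{s/4}$.*

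*Proof.* See Appendix B. □

A randomized rule that sees only $U_S$, the magnitudes and a fixed signal produces a set independent of $U$. Part 3 therefore applies to it, whatever its running time. No coherence computed from these data can improve the worst-case ratio of Theorem 1 by more than logarithmic factors.

### C. Lower Bound for Efficient Schemes

**Theorem 3.** *Fix a rational $\sigma\in[0,1)$ and $\epsilon>0$. Given a rational orthogonal $n\times n$ matrix $U$ and a set $S$ of size $s=\lceil n^\sigma\rceil$, it is NP-hard to distinguish the following cases.*

*(i) Some $\Omega$ recovers every signal with support $S$, where $|\Omega|\le(1+\epsilon)s$ if $\sigma>0$, and $|\Omega|\le n^\epsilon$ if $\sigma=0$.*

*(ii) No $\Omega$ with $|\Omega|\le n^{-\epsilon}\sqrt{sn}$ recovers any signal with support $S$.*

*Proof.* See Appendix C. □

**Corollary 1.** *For these sparsities, approximating $m^*$ within $n^{-\epsilon}\sqrt{n/s}$ is NP-hard. Unless NP = RP, no randomized polynomial-time scheme finds a recovering set of size at most $n^{-\epsilon}\sqrt{sn}$ with inverse-polynomial probability on all instances of type (i). This holds even if the scheme is given $\theta_0$, drawn with uniform $\pm1$ entries on $S$.*

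*Proof.* The first claim is Theorem 3 with $\epsilon/2$. For the second, run the scheme on polynomially many random signals, and test each small enough output by Lemma 1. Some test succeeds with high probability in case (i), and none succeeds in case (ii). □

A scheme that knows $\theta_0$ can simulate adaptive measurements. The corollary thus covers every efficient multi-phase scheme that ends by solving (P), including that of [1].

## IV. CONCLUSION

The gap between $s$ and $\sqrt{sn}$ cannot be closed on all instances that admit small sampling sets. Schemes based on magnitudes and support columns lack the necessary information, and other schemes face an NP-hard problem. Our lower bounds use constructed bases and the decoder (P). They leave open the exact logarithmic factors, and do not restrict improvements for particular pairs such as Fourier and Haar.

## APPENDIX A
## PROOF OF THEOREM 1

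We use the least-squares certificate, as in [2], [5]. Omit the rows with $a_j=0$. Let $\delta_j$ indicate $j\in\Omega$, and put $\Lambda=C\log^2(2n)$. Define

$$G-I=\sum_j(\delta_j/p_j-1)a_ja_j^T,\qquad b_i=\sum_j(\delta_j/p_j-1)U_{ji}a_j\quad(i\notin S).$$

Terms with $p_j=1$ vanish, and every other term has norm at most $1/\Lambda$. The variance parameters are also at most $1/\Lambda$, because $\sum_ja_ja_j^T=I$ and $\sum_jU_{ji}^2\le1$.

Put $\tau=(32\log 2n)^{-1/2}$. By the matrix Bernstein inequality [22, Theorem 1.6], each sum exceeds $\tau$ in norm with probability at most $2n\exp(-\tau^2\Lambda/3)$. For large $C$, all of them are at most $\tau$ with probability at least $1-1/(2n)$.

On this event $U_{\Omega,S}$ is injective. Let $\gamma$ be the sign vector and set $v_j=\delta_j\langle a_j,G^{-1}\gamma\rangle/p_j$. Then $(U^Tv)_S=\gamma$. Since $\sum_jU_{ji}a_j=0$ for $i\notin S$, we also have $(U^Tv)_i=\langle G^{-1}b_i,\gamma\rangle$, with $\|G^{-1}b_i\|_2\le2\tau$. By Hoeffding's inequality this coordinate has modulus at least one with probability at most $2(2n)^{-4}$. A union bound and Lemma 1 finish the proof. □

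## APPENDIX B
## PROOF OF THEOREM 2

Both of our constructions specify the map $v\mapsto U^Tv$. Its inputs correspond to measurements and its outputs to signal coordinates. Both use the following block.

**Lemma 2.** *For $c=(c_0,\dots,c_L)$, put*

$$\zeta(c)=L^{-1/2}\sum_{l=1}^Lc_l,\qquad \Gamma(c)_l=c_l+\frac{c_0-\zeta(c)}{\sqrt L}\quad(1\le l\le L).$$

*The map $c\mapsto(\zeta(c),\Gamma(c))$ is orthogonal. If $c$ has $m<L$ nonzero entries and $\|\Gamma(c)\|_\infty\le1$, then $|\zeta(c)|\le2m/\sqrt L$.*

*Proof.* The map is the reflection exchanging $e_0$ and $L^{-1/2}\sum_{l\ge1}e_l$. Some $c_l$ with $l\ge1$ vanishes, so $|c_0-\zeta(c)|\le\sqrt L$. Hence $|c_l|\le2$ for all $l\ge1$. □

**One block.** Let $N=2^k$ be large, let $r$ be a power of two in $[100k,200k)$, and put $L=N/r$. Choose distinct characters $\chi_1,\dots,\chi_r$ of $\mathbb F_2^k$ with $|\sum_i\chi_i(l)|\le r/4$ for all $l\ne0$. By Hoeffding's inequality, a random choice fails with probability at most $2Ne^{-r/32}<1$.

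Put $z_l=(\chi_i(l))_i$. The $N\times r$ matrix $Y$ with rows $z_l^T/\sqrt N$ has orthonormal columns, and $|\langle z_l,z_j\rangle|\le r/4$ for $l\ne j$.

The input is $v=(x,w,c^1,\dots,c^r)$, with $x\in\mathbb R^r$, $w\in\mathbb R^N$ and $c^i\in\mathbb R^{L+1}$. Let $\omega$ be the acute angle with $\cot\omega=2\sqrt{N/r}$, and put

$$\zeta=(\zeta(c^i))_i,\qquad x^+=x\sin\omega+\zeta\cos\omega,\qquad x^-=x\cos\omega-\zeta\sin\omega .$$

For $j\in\mathbb F_2^k$, define

$$U^{(j)T}v=\Big(Hx^+,\ \ (I-YY^T)w+Y\operatorname{diag}(z_j)x^-,\ \ Y^Tw,\ \ \Gamma(c^1),\dots,\Gamma(c^r)\Big).$$

This is an orthogonal map of order $2N+2r\le3N$. The support is the first output coordinate, whose column does not depend on $j$. The coordinates of $x^-$ involve disjoint sets of inputs, so changing $j$ only changes signs of entries.

**A small certificate.** Take $x=\mathbf 1/(\sqrt r\sin\omega)$, $w=-2e_j$ and all $c^i=0$. Then $Hx^+=e_1$. Coordinate $l$ of the second output block is

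$$-2\cdot1_{\{l=j\}}+2\langle z_l,z_j\rangle/r+O(r/N),$$

and $\|Y^Tw\|_\infty=2/\sqrt N$. So $\pm v$ are certificates on $r+1$ rows.

**Every small certificate uses $w_j$.** Suppose $v$ certifies the sign $+1$, has $m\le\sqrt N/10$ nonzero entries, and has $w_j=0$. Then $\sum_ix_i^+=\sqrt r$, and Lemma 2 gives $\|\zeta\|_1\le2m\sqrt{r/N}$. Since $x^-=x^+\cot\omega-\zeta/\sin\omega$ and $1/\sin\omega\le3\sqrt{N/r}$,

$$(Y\operatorname{diag}(z_j)x^-)_j=N^{-1/2}\sum_ix_i^-\ge2-6m/\sqrt N\ge1.4 .$$

Write the second output block as $w+u$, with $u$ in the range of $Y$. Then $\|u\|_\infty^2\le(r/N)\|u\|_2^2$, and $|u_l|\le1$ wherever $w_l=0$. Hence $\|u\|_2^2\le N+(mr/N)\|u\|_2^2$, which gives $\|u\|_\infty\le\sqrt{2r}$ and $\|w\|_\infty\le3\sqrt r$.

It follows that $|(YY^Tw)_j|\le3mr^{3/2}/N=o(1)$. So coordinate $j$ of the second block exceeds one, a contradiction.

**General $s$.** Choose $N\in(n/6s,n/3s]$. Take the direct sum of $s$ blocks with independent uniform indices $j$, and pad it with an identity matrix. Problem (P) splits over the blocks, so parts 1 and 2 hold.

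If $|\Omega|\le\sqrt{sn}/50\le s\sqrt N/20$, at least $s/2$ blocks contain at most $\sqrt N/10$ sampled rows. Each of them must contain its row $w_j$. This has probability at most $(10\sqrt N)^{-s/2}\le(s/n)^{s/4}$. □

## APPENDIX C
## PROOF OF THEOREM 3

The PCP theorem [17], [18] gives a constant $c_0>0$ for which the following is NP-hard: distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least a fraction $c_0$ of the clauses. Call the latter formulas *far*.

**Proposition 1.** *Fix an integer $J\ge5$. From a sufficiently large formula, one can compute in polynomial time integers $D$ and $K=D^J$, with $D$ at least the number of variables and of clauses, and a $\{0,\pm1\}$ matrix $A$ with a distinguished column $0$, such that:*

1. *$A$ has at most $K^2D$ rows and columns, each with at most $D$ nonzero entries.*
2. *If the formula is satisfiable, some $0/1$ vector $x^*$ with at most $D$ ones has $Ax^*=0$ and $x^*_0=1$.*
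3. *If the formula is far, then $|x_0|\le D\|Ax\|_1$ for every real $K$-sparse $x$.*

*Proof.* See Appendix D. □

**The case $\sigma=0$.** Take $J\ge4/\epsilon$. Pad $A$ with zeros to size $N\times N$, where $N$ is a power of four in $[K^2D,4K^2D)$. Let $\Pi$ be the orthogonal projection onto $\ker A$. Put

$$\rho=K/D,\qquad\cos\omega=\frac{\rho^2-1}{\rho^2+1},\qquad\sin\omega=\frac{2\rho}{\rho^2+1}.$$

For $v=(x,w,c)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^{N+1}$, obtain $\tilde x$ from $x$ by replacing $x_0$ with $x_0\cos\omega-\zeta(c)\sin\omega$. Define

$$U^Tv=\Big(x_0\sin\omega+\zeta(c)\cos\omega,\ \ (I-\Pi)\tilde x+\Pi w,\ \ H\big(\Pi\tilde x+(I-\Pi)w\big),\ \ \Gamma(c)\Big).$$

This matrix is orthogonal, rational and computable in polynomial time. Its order is $n_0=3N+1\le13K^2D$. The support is the first output coordinate.

Suppose the formula is satisfiable. Take $w=0$, $c=0$ and $\tilde x=x^*\cot\omega$. The output is $(1,0,H\tilde x,0)$, and $\|H\tilde x\|_\infty\le\rho D/(2\sqrt N)\le1/2$. So $D$ rows recover both signs.

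Suppose the formula is far, and let $v$ be a certificate with $m\le K/D^5$ nonzero entries. Lemma 2 gives $|\zeta(c)|\le1/2$. Inverting the rotation gives $\zeta(c)=\pm\cos\omega-\tilde x_0\sin\omega$. Hence

$$|\tilde x_0|\ge\frac{\cos\omega-1/2}{\sin\omega}\ge\frac{K}{8D}.$$

Applying $A$ to the second output block gives $A\tilde x$, so $\|A\tilde x\|_\infty\le D$. The vector $A\tilde x$ has at most $(m+1)D$ nonzero entries. By Proposition 1,

$$|\tilde x_0|\le(m+1)D^3\le2K/D^2,$$

which is a contradiction for large $D$.

Thus more than $K/D^5\ge\sqrt{n_0}/D^8$ rows are needed. Since $n_0\ge D^{2J}$, we have $D^8\le n_0^\epsilon$, and this case is proved.

**The case $\sigma>0$.** Require also $J\ge1/\sigma$. Let $n$ be the least integer with $n^{1-\sigma}\ge n_0$, and let $s=\lceil n^\sigma\rceil$. Then $s\ge D^2$ and $n_0/2\le n/s\le2n_0$.

Take the direct sum of $\lfloor s/D^2\rfloor$ copies of the matrix above, and pad it to order $n$ with an identity matrix. Put the remaining support coordinates in the identity block, where each costs one row.

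A satisfiable formula gives a recovering set of size at most $s+s/D\le(1+\epsilon)s$. A far formula forces more than $sK/(2D^7)\ge\sqrt{sn}/D^8\ge n^{-\epsilon}\sqrt{sn}$ rows. □

## APPENDIX D
## PROOF OF PROPOSITION 1

We encode an assignment by point masses on many of its linear images. We first show that sparse, nearly consistent signed tables on these images must come from assignments. We then shorten the images until the tables are small enough to write down.

**Parameters.** Let the formula have at most $\nu$ variables and $\nu$ clauses, with $\nu$ large in terms of $J$. Put

$$\lambda=\lceil\log_2\nu\rceil,\quad t=\lceil\sqrt\lambda\rceil,\quad\ell=\lceil\lambda/\log_2\lambda\rceil,\quad\alpha=\frac1{16J},\quad\beta=\lambda^{-100}.$$

Let $q$ be a prime in $[\lambda^{110/\alpha},2\lambda^{110/\alpha}]$, and let $\mathbb F=\mathbb F_q$. Put $D=\nu^{C_1}$, where the integer $C_1=C_1(J)$ is fixed below. Put $K=D^J$, $K_1=2q^{10t}K$ and $e=\lceil q^{1-\alpha}\rceil$. Let $d$ be the least integer with $e^d>qK_1$. Then

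$$q^t=\nu^{o(1)},\qquad q^\ell=\nu^{O(J)},\qquad3\le d\le\lambda,\qquad q^d\le K^{1+2\alpha}\nu^{o(1)}.\tag{1}$$

Place the variables at distinct points of the grid $\{0,\dots,\lambda-1\}^\ell$. Let $V$ be the space of $\mathbb F$-valued functions on this grid. We read zero as false and every other value as true.

**Tables.** A *view* is a linear map on $V$, and views with the same kernel are identified. Write $L'\preceq L$ if $L'=G\circ L$ for some linear $G$. Each clause gives a view, which reads its variables.

A *system* on a family $\mathcal L$ of views consists of tables $x_L:L(V)\to\mathbb R$ for $L\in\mathcal L$. It is $k$-sparse if each table has at most $k$ nonzero entries. Its *size* is $M=\max_L\|x_L\|_1$. Its *defect* $\delta$ is the largest of the following numbers:

- $\|G_*x_L-x_{L'}\|_1$, for $L$ and $L'=G\circ L$ in $\mathcal L$;
- the $\ell_1$ mass of $x_L$ on points that falsify $g$, for $L\in\mathcal L$ and a clause $g\preceq L$.

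The family is *$(k,\kappa)$-rigid* if $M\le\kappa\delta$ for every $k$-sparse system.

**Lossless maps.** Call maps $(P_y)_{y\in Y}$ on a set $\Sigma$ *lossless* if every $B\subset\Sigma$ with $|B|\le K_1$ has subsets $B_y$ with two properties. Each $P_y$ is injective on $B_y$, and each point of $B$ lies in $B_y$ for at least a fraction $1-\beta$ of the $y$.

Suppose $x$ takes values in a normed space and is supported on such a $B$. Write $\|x\|=\sum_z\|x(z)\|$. Splitting $x$ over $B_y$ and its complement gives

$$\mathbb E_y\|(P_y)_*x\|\ge(1-2\beta)\|x\|.\tag{2}$$

**Lemma 3.** *Let $Y\subset\mathbb F$ with $|Y|\ge q/\lambda$. Attach to each $z\in\Sigma$ polynomials $f_{z,1},\dots,f_{z,r}\in\mathbb F[X]$ of degree less than $\lambda^6$, where $r\le4\lambda$. Suppose that whenever $z\ne z'$ and $P_y(z)=P_y(z')$, some $f_{z,i}-f_{z',i}$ is a nonzero multiple of $(X-y)^d$. Then the maps are lossless.*

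**Gadgets.** A *gadget* has views $h_y$, called anchors, indexed by $y\in Y_1\times\dots\times Y_\tau$, and further views called queries. For each query $g$ it has a chain of $T\le\lambda^2$ steps. The chain consists of views $L_0^y,\dots,L_T^y$ and $\bar L_1^y,\dots,\bar L_T^y$, and indices $j(1),\dots,j(T)$, subject to the following conditions.

- $L_0^y=(h_y,g)$.
- In the last $\tau$ steps, $L_{i-1}^y=L_i^y=h_y$, and $j(i)$ runs through $1,\dots,\tau$.
- $\bar L_i^y$ does not depend on $y_{j(i)}$, and $L_{i-1}^y,L_i^y\preceq\bar L_i^y$.
- As $y_{j(i)}$ varies with the other coordinates fixed, the induced maps $\bar L_i^y(V)\to L_i^y(V)$ are lossless.

The *views of the gadget* are all $h_y$, $g$, $(L_i^y,g)$ and $(\bar L_i^y,g)$. Given a system, the *weight* of a set $\mathcal E$ of pairs $(y,z)$ is $\mathbb E_y\sum_{z:(y,z)\in\mathcal E}|x_{h_y}(z)|$, with $y$ uniform.

**Lemma 4.** *Consider a $K_1$-sparse system on a family containing the views of a gadget. Put $\eta=\lambda^2(\beta M+\delta)$. There are functions $\hat g_y:h_y(V)\to g(V)$, for all queries $g$, such that:*

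*(a) $\mathbb E_y\|x_g-(\hat g_y)_*x_{h_y}\|_1=O(\eta)$.*

*(b) If $g$ and $g'=G\circ g$ are queries, the event $\hat g'_y(z)\ne G\hat g_y(z)$ has weight $O(\eta)$.*

*(c) If the query $g$ is a clause, the event that $\hat g_y(z)$ falsifies it has weight $O(\eta)$.*

*(d) Every view $L$ of the gadget satisfies $\|x_L\|_1\le\mathbb E_y\|x_{h_y}\|_1+O(\eta)$.*

**Lemma 5.** *One can compute in polynomial time a family of $\nu^{O(J)}$ views of rank at most $\lambda^5$ that is $(K_1,\lambda^3)$-rigid if the formula is far.*

**Lemma 6.** *Let all views in $\mathcal L$ have rank at most $R\le\lambda^5$. One can compute in polynomial time a family $\mathcal L'$, containing the zero view, of at most $(|\mathcal L|+\nu)^2\nu^{o(1)}$ views of rank at most $2d+t+\lceil R/t\rceil$. If $\mathcal L$ is $(q^tk,\kappa)$-rigid, with $2q^tk\le K_1$ and $1\le\kappa\le\lambda^{90}$, then $\mathcal L'$ is $(k,\lambda^9\kappa)$-rigid.*

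These four lemmas are proved in Appendix E.

**Completing the proof.** Apply Lemma 6 ten times to the family of Lemma 5. Since $\lambda^5\le t^{10}$ and $d\le t^2$, the resulting family $\mathcal L$ has ranks at most $2d+5t$. It has $\nu^{O(J)}$ views, with an exponent independent of $C_1$. If the formula is far, it is $(K,\lambda^{93})$-rigid.

For each pair of distinct views $L'\preceq L$ in $\mathcal L$, insert new tables along a sequence of views from $L$ to $L'$ whose ranks drop by one at a time. Fix $C_1$ so large that the total number of tables and consecutive pairs is at most $\sqrt D$.

The columns of $A$ are the table entries, and column $0$ is the single entry of the zero view. The rows express two kinds of equations. Each table in an inserted sequence pushes forward to the next one. Each entry of an original table $x_L$ that falsifies a clause $g\preceq L$ is zero.

Each row has at most $q+1$ nonzero entries and each column at most $2|\mathcal L|+1$. By (1), each table has at most $K^{2+4\alpha}\nu^{o(1)}=K^2D^{1/4}\nu^{o(1)}$ entries. This proves part 1.

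For a satisfying assignment $a$, the point masses at $L(a)$ prove part 2. For a far formula and a $K$-sparse $x$, the triangle inequality gives $\delta\le\|Ax\|_1$. Hence $|x_0|\le M\le\lambda^{93}\|Ax\|_1$, which proves part 3. □

## APPENDIX E
## PROOF OF TECHNICAL LEMMAS

*Proof of Lemma 3.* We follow [19]. First let $B$ be a nonempty set of at most $K_1$ polynomials of degree less than $\lambda^6$. For $Q\in\mathbb F[Z_0,\dots,Z_{d-1}]$, write $Q[f]=Q(f,f',\dots,f^{(d-1)})$.

Since $e^d>qK_1$, there is a nonzero $Q_0$ with individual degrees less than $e$ such that $Q_0[f](y)=0$ for all $f\in B$ and $y\in\mathbb F$. Its degree satisfies $\deg Q_0[f]\le de\lambda^6<q$, so $Q_0[f]=0$ identically.

Obtain $Q_{i+1}$ by differentiating $Q_i$ with respect to the highest-indexed variable that occurs in it. Individual degrees are less than $q$, so this sequence ends in a nonzero constant. Let $i(f)$ be the least $i$ with $Q_{i+1}[f]\ne0$. Call $y$ *good* for $f$ if $Q_{i(f)+1}[f](y)\ne0$. At most $de\lambda^6$ values of $y$ are not good for $f$.

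Suppose $y$ is good for distinct $f,g\in B$, and $u=g-f$ vanishes at $y$ to order exactly $r'\ge d$. Assume $i=i(f)\le i(g)$, and let $Z_k$ be the highest variable in $Q_i$. Taylor expansion gives

$$0=Q_i[g]-Q_i[f]=Q_{i+1}[f]\,u^{(k)}+\text{(other terms)}.$$

The first term has order exactly $r'-k\ge1$ at $y$, because $r'<q$. Each other term contains either some $u^{(k')}$ with $k'<k$, or the factor $(u^{(k)})^2$. It therefore has higher order, which is a contradiction.

Now apply this to each of the $r$ attached polynomials. Let $B_y$ consist of the points for which $y$ is good in all $r$ positions. Then $P_y$ is injective on $B_y$. Each point is excluded for a fraction of at most $4\lambda\cdot de\lambda^6\cdot\lambda/q\le8\lambda^9q^{-\alpha}\le\beta$ of the $y$. □

*Proof of Lemma 4.* Fix a query $g$. Extend $x_{(L,g)}$ by zero to $L(V)\times g(V)$. For $p\in\{1,\infty\}$, put

$$N_p(L)=\sum_z\|x_{(L,g)}(z,\cdot)\|_p .$$

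The triangle inequality and (2) give

$$N_p(L_{i-1}^y)\le N_p(\bar L_i^y)+\delta\le\mathbb E_{y_{j(i)}}N_p(L_i^y)+2\beta M+2\delta.\tag{3}$$

Since $L_0^y$ determines $g$, we have $N_\infty(L_0^y)=\|x_{(h_y,g)}\|_1$. Averaging (3) and summing along the chain gives

$$\mathbb E_y\big[\|x_{(h_y,g)}\|_1-N_\infty(h_y)\big]\le2\eta .$$

Let $\hat g_y(z)$ maximize $|x_{(h_y,g)}(z,\cdot)|$. The bracket above is the mass outside the graph of $\hat g_y$. Let $\tilde x_{y,g}$ put the value $x_{h_y}(z)$ at $(z,\hat g_y(z))$, and zero elsewhere. The first marginal of $x_{(h_y,g)}$ is within $\delta$ of $x_{h_y}$, so

$$\mathbb E_y\|x_{(h_y,g)}-\tilde x_{y,g}\|_1\le4\eta+\delta.\tag{4}$$

Taking second marginals in (4) gives (a). Restricting (4) to falsifying values gives (c).

For (b), apply (4) to both queries. It shows that $\tilde x_{y,g'}$ and $(\mathrm{id}\times G)_*\tilde x_{y,g}$ are within $O(\eta)$ on average. This average distance is twice the weight of the event.

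For (d), start at any point of the chain with any $y$, and use (3) with $p=1$. Follow the chain to its end, and then repeat its last $\tau$ steps, after which $y$ is uniform. This bounds the starting norm by $\mathbb E_y\|x_{(h_y,g)}\|_1+O(\eta)$, and (4) gives the claim. The remaining views $h_y$ and $g$ factor through $(h_y,g)$. □

*Proof of Lemma 5.* For $a\in V$, let $P_a$ be its interpolating polynomial in $\ell$ variables, with individual degrees less than $\lambda$. For $y\in\mathbb F^\ell$, put $\rho_j=(X-y_j)^d$, and use the anchor

$$h_y(a)=P_a(\rho_1,\dots,\rho_\ell)\in\mathbb F[X].$$

The queries are the variables and the clauses. Suppose $g$ reads a set $W$ of at most three grid points. Put

$$F_j^y(a)=\Big(h_y(a),\ \big(P_a(w_1,\dots,w_j,\rho_{j+1},\dots,\rho_\ell)\big)_{w\in W}\Big).$$

The chain runs from $F_\ell^y=(h_y,g)$ down to $F_0^y$, which is the view $h_y$.

For the step from $F_j^y$ to $F_{j-1}^y$, obtain $\bar L$ by replacing the $j$-th argument in every entry of $F_j^y$, including $h_y(a)$, with an indeterminate $Z$. This view does not depend on $y_j$, and it determines $F_j^y$. Substituting $Z=\rho_j$ gives $F_{j-1}^y$.

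A value of $\bar L$ consists of at most $4\lambda$ coefficients in $\mathbb F[X]$, each of degree at most $\lambda^3$. If a nonzero polynomial in $Z$ vanishes at $Z=\rho_j$, its lowest nonzero coefficient is divisible by $\rho_j$. So the step is lossless by Lemma 3.

End the chain with the same $\ell$ steps for $W=\emptyset$. The views of this gadget have the stated number and ranks.

Now let the formula be far, and take a $K_1$-sparse system. For each $(y,z)$, the decoded variables form an assignment, which falsifies at least a fraction $c_0$ of the clauses. By Lemma 4(b) and (c), each clause is falsified with weight $O(\eta)$. Averaging over clauses gives $c_0\mathbb E_y\|x_{h_y}\|_1=O(\eta)$. By (d), $M=O(\lambda^2(\beta M+\delta))$, and hence $M\le\lambda^3\delta$. □

*Proof of Lemma 6.*

**Anchors.** Put $b=\lceil R/t\rceil$. Let $V'$ be the dual of the space of polynomials in $Z$ of degree less than $d+tb$. For $u\in\mathbb F$, let $E_u\subset V'$ be the $b$-dimensional space of functionals that vanish on multiples of $(Z-u)^b$.

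Choose disjoint sets $Y_1,\dots,Y_t\subset\mathbb F$ of size $\lfloor q/t\rfloor$. For $y\in\prod_jY_j$, the sum $\sum_jE_{y_j}$ is direct by the Chinese remainder theorem, so it has codimension $d$.

For each $L\in\mathcal L$, embed $L(V)$ linearly in $V'$ and define

$$h_y^L(a)=L(a)\bmod\textstyle\sum_jE_{y_j}.$$

**A lossless step.** Fix all coordinates of $y$ except $y_j$, and fix a subspace $W\subset\sum_{l\ne j}E_{y_l}$. We claim that the quotient maps

$$V'/W\longrightarrow V'/(W+E_{y_j}),\qquad y_j\in Y_j,\tag{5}$$

are lossless, also when further coordinates are carried along unchanged. Put

$$P(Z)=\prod_{l\ne j}(Z-y_l)^b,\qquad f_\xi(X)=\xi\big((Z-X)^{d+b-1}P(Z)\big)\quad(\xi\in V').$$

The polynomial $f_\xi$ is linear in $\xi$ and depends only on $\xi\bmod W$. Let $0\ne\xi\in E_{y_j}$. Expanding $Z-X=(Z-y_j)-(X-y_j)$ shows that $(X-y_j)^d$ divides $f_\xi$.

If $f_\xi=0$, then $\xi$ vanishes on all multiples of $P$, because the binomial coefficients involved are nonzero modulo $q$. This contradicts directness of the sum. So Lemma 3 applies and proves the claim.

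Applying (2) to $t$ successive quotients now gives

$$\mathbb E_y\big\|(\bmod\textstyle\sum_jE_{y_j})_*\,\mu\big\|_1\ge\tfrac12\|\mu\|_1\tag{6}$$

for every $K_1$-sparse $\mu$ on $V'$.

**Queries.** We build one gadget for each $L\in\mathcal L$, with anchors $h_y^L$. Its *main queries* are the clauses $g\preceq L$, and all anchors $h_{y'}^{L'}$ with $L'\in\mathcal L$ and $L'\preceq L$. Each has at most $d$ scalar components.

Fix linear coordinates $u_1,\dots,u_{R'}$ on $L(V)$, where $R'\le R$, and make them queries. For each component $\sum_ic_iu_i$ of a main query, add its partial sums $\sigma_0=0,\sigma_1,\dots,\sigma_{R'}$ and the pairs $(\sigma_{i-1},u_i)$ as queries.

**Chains.** Let $g=(g_1,\dots,g_r)$ be a query. Extend its components linearly to $V'$, and put $g_0=0$. The chain has rounds $i=r,r-1,\dots,0$, each with steps $j=1,\dots,t$. Put

$$W_{ij}=\sum_{l<j}E_{y_l}+\sum_{l>j}(E_{y_l}\cap\ker g_i).$$

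Writing $\xi=L(a)$, define

$$\bar L_{ij}=\big(\xi\bmod W_{ij},\ g_1,\dots,g_{i-1}\big),\qquad L_{ij}=\big(\xi\bmod(W_{ij}+E_{y_j}),\ g_1,\dots,g_{i-1}\big).$$

The view $\bar L_{ij}$ does not depend on $y_j$, and the step to $L_{ij}$ is lossless by (5).

For $j>1$, the view $\bar L_{ij}$ determines $L_{i,j-1}$. For $j=1$, it determines $(h_y^L,g_1,\dots,g_i)$, which is the view preceding round $i$. In round $0$, every $L_{0j}$ equals the anchor. So this is a valid chain, with at most $(d+1)t\le\lambda^2$ steps.

Since $W_{ij}$ has codimension at most $d+b+t$, all views of the gadget have rank at most $2d+b+t$. Let $\mathcal L'$ consist of the views of all these gadgets. Each gadget has at most $(q^t|\mathcal L|+\nu)\lambda^{O(1)}$ queries and $q^t\lambda^{O(1)}$ views per query, which gives the size bound.

**Rigidity.** Let $x'$ be a $k$-sparse system on $\mathcal L'$, with size $M'$ and defect $\delta'$. Put $\eta'=\lambda^8(\beta M'+\delta')$, and apply Lemma 4 to each gadget.

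Let $\hat a_y(z)\in L(V)$ be the point whose coordinates are the decoded values of $u_1,\dots,u_{R'}$. Define a $q^tk$-sparse system $x$ on $\mathcal L$ by

$$x_L=\mathbb E_y(\hat a_y)_*x'_{h_y^L}.$$

Let $g=G\circ L$ be a main query. Using Lemma 4(b) $O(dR)$ times along the partial sums shows that $\hat g_y=G\hat a_y$ outside an event of weight $O(\eta')$. With Lemma 4(a), this gives

$$\|G_*x_L-x'_g\|_1=O(\eta').\tag{7}$$

With Lemma 4(c), it shows that $x_L$ has mass $O(\eta')$ on the points falsifying any given clause $g\preceq L$.

Next let $L'=G\circ L$ in $\mathcal L$. Every anchor of $L'$ is a main query of both gadgets. By (7), the image of $G_*x_L-x_{L'}$ under each such anchor has norm $O(\eta')$. This difference is $2q^tk$-sparse, so by (6) it has norm $O(\eta')$ itself.

Thus $x$ has defect $O(\eta')$, and rigidity of $\mathcal L$ gives $\|x_L\|_1=O(\kappa\eta')$ for all $L$. By (7), the same bound holds for all anchor tables of $x'$. By Lemma 4(d), it holds for every table of $x'$. Therefore

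$$M'=O\big(\kappa\lambda^8(\beta M'+\delta')\big).$$

Since $\kappa\lambda^8\beta\le\lambda^{-2}$, we conclude that $M'\le\lambda^9\kappa\delta'$. □
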